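# Lifted flow covers close a constant fraction of the gap in a random model of unit commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $T$ semi-continuous knapsack sets with generalized upper bounds, linked by the schedules of $n$ units, as in unit commitment without ramping limits. The units are independent and identically distributed, their objective coefficients have smooth densities, and the right-hand side is random. We assume that every period has flexible output at the margin, and that marginal changes of schedule occur and are short. Let $n\ge n_0T^8$ for a constant $n_0$. We prove that, with probability $1-O(1/T)$, one round of $O(T)$ lifted generalized flow cover inequalities closes a fraction of the integrality gap that is bounded below independently of $n$ and $T$. The cuts are found by sorting, and the guaranteed fraction tends to one as marginal changes of schedule become rare. On the same instances, branching on the integer variables needs $e^{\Omega(T)}$ leaves to close any fixed fraction, even with arbitrary disjunctions. We verify the assumptions for Gaussian-perturbed units with bounded start-up costs and bounded minimum up and down times.

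**Keywords** Knapsack problem · Flow cover inequalities · Generalized upper bounds · Average-case analysis

**Mathematics Subject Classification** 90C11 · 90C57 · 60G55

## 1 Introduction

A semi-continuous knapsack set with generalized upper bound (GUB) constraints describes the joint output of machines that can each be off or run in one of several ranges. Angulo, Espinoza and Palma [1] derived sequence-independent liftings of generalized flow cover (GFC) inequalities for this set. On random instances, fewer than three such cuts closed 57.70% of the root gap on average.

Their intended application is unit commitment, which has one such set per period, together with constraints linking the periods. They left that setting open. They also saw the closed fraction fall as instances grew, and asked whether several seed inequalities should be used together. Behind this lie two general questions. Does a practical family of cuts keep closing a fixed share of the gap on large instances? Could branching do the same at comparable cost?

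We answer both questions in a random multi-period model with $n$ units and $T$ periods, under assumptions (A1)–(A3) below and for $n\ge n_0T^8$. A bounded number of lifted GFC inequalities per period closes a constant fraction of the gap, with probability $1-O(1/T)$. In contrast, a tree with $M$ leaves that branches on integer variables closes a fraction $O(\sqrt{\ln M/T})$, whatever disjunctions it uses. The gap is measured after each unit has been completely convexified, so no reformulation of individual units can account for the improvement.

Section 2 defines the model and the cuts, reviews earlier work and states the main theorem. Section 3 bounds the effect of cuts and of branching in terms of the optimal tableau. Section 4 estimates these bounds, and Sect. 5 discusses limitations and open questions. Three proofs are deferred to the Appendix.

## 2 Definitions and main result

This section introduces the problem, its random model and the separation routine. It ends with the main theorem and an application.

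### 2.1 The problem

Unit $g$ chooses a *schedule* $\sigma_g$ from a nonempty set $\Sigma_g\subseteq\{0,\dots,K\}^T$, at cost $q_g(\sigma_g)$. State $0$ means off. Put $x_{gtk}=1$ if $\sigma_{gt}=k$, and $x_{gtk}=0$ otherwise. With sums over $k\ge1$, the problem is

$$
\begin{aligned}
z_{MIP}=\max\ &\sum_{g,t,k}\big(c^x_{gtk}x_{gtk}+c^y_{gtk}y_{gtk}\big)-\sum_g q_g(\sigma_g)\\
\text{s.t. }&\sum_{g,k}\big(a_{gtk}x_{gtk}+m_{gtk}y_{gtk}\big)\le b_t\qquad\forall t,\\
&0\le y\le x,\qquad \sigma_g\in\Sigma_g\quad\forall g .
\end{aligned}\tag{1}
$$

The variables of period $t$ lie in a set $X_t$ of the kind studied in [1].

A *vertex* $v$ of a unit is a schedule together with a binary $y\le x$. We identify it with its 0–1 vector $(x,y)$ and write $p(v)\in\mathbb R^T$ for its outputs. The relaxation LP, of value $z_{LP}$, lets each unit choose a probability distribution on its vertices. This is the Dantzig–Wolfe relaxation. For $T=1$ it is the ordinary linear relaxation.

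At prices $\lambda$, the *value* of a vertex is its objective value minus $\lambda\cdot p(v)$. Let $\bar p(\lambda)$ be the expected output of the best vertex of a random unit. Fix constants $\beta,\kappa\ge1$, $\eta\in(0,1]$ and $\varepsilon>0$, and an open convex set $\Lambda\subseteq(1/\beta,\infty)^T$.

**(A1)** The units are independent and identically distributed. Their physical data $(a,m,\Sigma,q)$ have any law with $a_{tk}\ge0$, $a_{tk}+m_{tk}\le1$ and $m_{tk}\in\{0\}\cup[\eta,1]$. We omit $y_{tk}$ when $m_{tk}=0$. Given the physical data, the coefficients $c^x_{tk},c^y_{tk}$ are independent, with densities that are bounded by $\beta$ and $\beta$-Lipschitz.

**(A2)** The vector $b/n$ is independent of the units and uniform on an axis-parallel cube $\mathcal Q\subseteq\bar p(\Lambda)$ of side at least $1/(\beta T)$.

The last assumption concerns near ties. Order the coordinates of a vertex with the $x$-coordinates first. For a coordinate $\alpha$ that takes both values, let $u^\alpha$ and $v^\alpha$ be the best vertices in which it equals 0 and 1, respectively. These vertices do not depend on the coefficient $c_\alpha$, and they tie at a single value $c_\alpha=\theta_\alpha$. If $\varrho_\alpha$ is the conditional density of $c_\alpha$, the *tie measure* $\nu=\nu_\lambda$ is defined by

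$$
\int F\,d\nu=\sum_\alpha \mathbb E\Big[\varrho_\alpha(\theta_\alpha)\,\mathbf 1\{u^\alpha,v^\alpha\text{ first differ at }\alpha\}\,\big(F(u^\alpha,v^\alpha)+F(v^\alpha,u^\alpha)\big)\Big].\tag{2}
$$

Here $F$ may also depend on the unit's data, with $c_\alpha=\theta_\alpha$.

The *column* of a pair $(u,v)$ consists of $w=p(v)-p(u)$ and the set $S$ of periods in which the two schedules differ. There are two types of ties.

- A *slide* has $S=\emptyset$. It moves across one segment in one period, so $w=\pm m_{tk}e_t$.
- A *jump* has $S\ne\emptyset$. Both vertices use the better end of each of their segments, so $w$ vanishes outside $S$.

Let $\nu^J$ be the restriction of $\nu$ to jumps, and put

$$H=\tfrac12\int ww^{\top}d\nu,\qquad h_t=\tfrac12\int_{\text{slides}}w_t^2\,d\nu .$$

**(A3)** For all $\lambda\in\Lambda$ and all $t$,

$$
1\le h_t\le\kappa,\qquad \int_{S\ni t}e^{|S|/\kappa}\,d\nu^J\le\varepsilon,\qquad \nu^J\{|S|\le\kappa,\ \|w\|_\infty\ge\eta\}\ge\varepsilon T/\kappa .
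$$

The first condition says that all periods have comparable flexibility; its lower bound 1 fixes the scale of the objective. The second says that jumps are short, and the third that they occur. The parameter $\varepsilon$ compares the frequency of jumps with that of slides. It need not be small.

Throughout, $L$ denotes a constant that depends only on $\eta$ and $\kappa$ and may grow from line to line. The symbols $O$ and $\Omega$ hide constants depending on $K,\beta,\eta,\kappa,\varepsilon$, but never on $n$ or $T$.

### 2.2 Literature review

GFC inequalities are due to Van Roy and Wolsey [20]. Their superadditive lifting was developed by Gu, Nemhauser and Savelsbergh [15] and carried over to GUB constraints in [1]. Carnes and Shmoys [7] used flow covers to obtain constant-factor approximations for covering problems. Such guarantees compare objective values and do not bound the fraction of the gap that is closed.

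Aubin and Ekeland [2] bounded the gap of separable problems independently of the number of units. Dey and Xu [13] showed that it vanishes under smoothness conditions, and Hübner [16] bounded its distribution in random, partially convex problems. For random binary programs, gap bounds go back to Dyer and Frieze [14] and earlier work of Lueker; see also [6]. They lead to upper bounds on tree size [9,11]. These papers do not analyze cuts. Basu, Cornuéjols and Molinaro [4] compared the split and triangle closures of random two-row relaxations.

Exponential advantages of cuts over branching are known for specially constructed instances [3,12]. Lower bounds for general disjunctions are also known for cross-polytopes and their perturbations [8,10]. We know of no earlier size-independent guarantee on the gap closed by flow covers in a random model, and of no comparison with general branching in such a model.

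We borrow four ideas:

- the isolation argument of Beier and Vöcking [5];
- the squared-determinant law of an optimal basis, known asymptotically in quantile regression from Knight [17];
- the description of a row with one integer variable by residual capacity inequalities [19];
- the counting of cube vertices in a leaf, as in [8,10].

We prove the versions that we need.

### 2.3 The inequalities and their separation

Fix a period and drop its index. Set $x_{g0}=1-\sum_{k\ge1}x_{gk}$ and $a_{g0}=m_{g0}=y_{g0}=0$. Choose for each unit an endpoint $\xi_g$ of one of its states, such that $\Gamma=\sum_g\xi_g-b>0$. Define

$$d_{gk}=(\xi_g-a_{gk})^+(x_{gk}-y_{gk})+(\xi_g-a_{gk}-m_{gk})^+y_{gk}\qquad(k\ge0).$$

**Proposition 1** *Let $i$ be a unit, and let $\bar k$ be a state other than the one defining $\xi_i$. Then*

$$\Gamma x_{i\bar k}+\sum_{(g,k)\ne(i,\bar k)}d_{gk}\ \ge\ \Gamma\tag{3}$$

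*is valid for $X_t$.*

*Proof* All terms are nonnegative, so assume $x_{i\bar k}=0$. If unit $g$ has output $p_g$, convexity gives $\sum_kd_{gk}\ge(\xi_g-p_g)^+$. These quantities sum to at least $\sum_g\xi_g-b=\Gamma$. □

Inequality (3) is implied by a lifted GFC inequality whose cover consists of the chosen endpoints. To see this, put $\gamma_g=\min\{1,\xi_g/\Gamma\}$. The lifting function in [1, Eq. (9)] satisfies

$$\tilde f(p,e_g)\ge\gamma_g-\min\{1,(\xi_g-p)^+/\Gamma\}.$$

On each state, the term of (3) is an affine majorant of $\min\{\Gamma,(\xi_g-p)^+\}$, so it defines admissible lifting coefficients. Stronger coefficients can only improve our lower bounds.

We take one seed for each threshold in the merit order.

**Algorithm 1** (one round of cuts)

1. Solve LP.
2. Consider each period in which exactly one unit $i$ has a fractional state, and that unit mixes two vertices with outputs $p^-<p^+$. Let $\bar k$ be the state of the lower vertex, and set $\xi_i=p^+$.
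3. For a threshold $\pi$ and $g\neq i$, let $\xi_g$ be the upper end of the current state $k$ of $g$ if $c^y_{gk}>\pi m_{gk}$, and the lower end otherwise.
4. Add (3) for every $\pi$ with $0<\Gamma<p^+-p^-$.

The seeds are obtained by sorting the ratios $c^y_{gk}/m_{gk}$. Distinct seeds differ in $\Gamma$ by at least $\eta$, so there are at most $\lceil1/\eta\rceil$ cuts per period. Let $z_{cut}$ be the resulting bound.

### 2.4 Quality measure and main result

When $z_{LP}>z_{MIP}$, the closed gap of a bound $z$ is

$$CG(z)=\frac{z_{LP}-z}{z_{LP}-z_{MIP}}.$$

Each LP solution induces a vector of schedule probabilities. A *branching with $M$ leaves* is a family of $M$ convex sets of such vectors whose union contains every feasible integer choice of schedules. Its bound is the largest LP value over a leaf. This covers every branch-and-bound tree whose disjunctions are linear in commitment variables, start-up variables or other functions of a unit's schedule. The disjunctions may be dense and may depend on the instance.

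**Theorem 1** *Assume (A1)–(A3). There are $L=L(\eta,\kappa)$ and constants $n_0,c_0>0$, depending only on $K,\beta,\eta,\kappa,\varepsilon$, such that the following holds for all $T\ge1$ and $n\ge n_0T^8$. With probability $1-O(1/T)$, problem (1) is feasible, $z_{LP}>z_{MIP}$, and:*

1. *$CG(z_{cut})\ge e^{-L\varepsilon}$.*
2. *For every $M$, every branching with $M$ leaves has $CG=O\big(\sqrt{\ln M/T}\big)$.*
3. *For every set of $d$ periods, adding all inequalities valid for their sets $X_t$ gives $CG=O\big((d/T)^{1/4}\big)$.*

*Moreover, for every $T$, including $T=1$, the probability that the gap is positive and $CG(z_{cut})\ge c_0$ is at least $c_0$.*

By part 3, the number of cuts in Algorithm 1 is optimal up to a constant factor among single-period cuts.

We next give a model in which (A3) holds. Call a unit *thermal* if its schedules are those in which every run of on-periods has length at least $\ell^+$ and consecutive runs are separated by at least $\ell^-$ off-periods. Each run incurs a start-up cost $q$.

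**Proposition 2** *Suppose that each unit is thermal with probability $\omega>0$, with $1\le\ell^\pm\le\ell$ and $0\le q\le\bar q$, and otherwise has the single schedule $(1,\dots,1)$. Let $a_{tk},m_{tk}\ge\eta$ and $a_{tk}+m_{tk}\le1$. Given these data, let the objective coefficients be independent Gaussians with bounded means and a fixed positive variance. Let $T\ge\ell$ and $\Lambda=(\lambda_-,\lambda_+)^T$, with $0<\lambda_-<\lambda_+$ fixed.*

*After a constant rescaling of the objective and the prices, (A1) and (A3) hold. The constants $\beta$ and $\kappa$ do not depend on $T$ or $\omega$, and $\varepsilon$ is a constant multiple of $\omega$.*

*Proof* A stretch of unprofitable periods forces a unit off and separates its past from its future, so ties are local. The details are in the Appendix. □

**Corollary 1** *In the model of Proposition 2, assume (A2) and let $n=\lceil n_0T^8\rceil$. With probability $1-O(1/T)$, Algorithm 1 closes a constant fraction of the gap, while every branching that attains the same bound has $\exp(\Omega(n^{1/8}))$ leaves. The guaranteed fraction tends to 1 as $\omega\to0$.*

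## 3 Cuts and branching on the optimal tableau

In this section we first replace the optimal tableau by an explicit random object. We then bound the gap, and the effect of cuts and of branching, by functions of that object.

### 3.1 The law of the tableau

The *reduced cost* $r(v)$ of a vertex is $n$ times the amount by which its value falls short of the best value for its unit. An instance is *regular at level $A$* if there is $\lambda\in\Lambda$ such that:

- no unit has three vertices with $r\le A$;
- exactly $T$ units have two best vertices $u_i,v_i$, and their vectors $w_i$ are linearly independent;
- with $u_g$ the best vertex of each other unit,

$$b=\sum_gp(u_g)+\sum_if_iw_i,\qquad 0<f_i<1.\tag{4}$$

By complementary slackness, (4) describes the unique optimal solution of LP, and $\lambda$ is the unique optimal price vector.

The *tableau* of a regular instance consists of $\lambda$ and a list of columns. The $T$ *basic* columns have $r_i=0$ and carry the values $f_i$. Each other unit whose second-best vertex has reduced cost $r_j\le A$ gives a *nonbasic* column, directed from its best vertex to its second-best.

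The *ideal tableau* is generated as follows.

1. Choose $\lambda\in\Lambda$ so that $\bar p(\lambda)$ is uniform on $\mathcal Q$.
2. Draw the basic columns from
$$\frac{\det(w_1,\dots,w_T)^2}{2^T\,T!\,\det H}\ \nu^{\otimes T},\tag{5}$$
and give them independent values $f_i$ uniform on $(0,1)$.
3. Given $\lambda$, independently draw the nonbasic columns as a Poisson process of intensity $dr\,d\nu$ on $r>0$.

The Cauchy–Binet formula shows that (5) is a probability measure. The Appendix shows that $\bar p$ is injective on $\Lambda$.

**Proposition 3** *Fix $\delta>0$ and $A_0\ge1$, and let $A=A_0T^2$. For $n_0$ large enough and $n\ge n_0T^8$, the instance and the ideal tableau can be coupled so that the following holds with probability at least $1-\delta/T$. The instance is regular at level $A$, and its tableau is the part $r\le A$ of the ideal tableau.*

*Proof* We change variables from $T$ objective coefficients to $\lambda$, and from $b$ to $f$. Each change contributes one determinant. The details are in the Appendix. □

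### 3.2 A lower bound for the cuts

The *slope* of a column is $r/\|w\|_1$, or $+\infty$ if $w=0$. Consider the slides of period $t$ with slope at most $\tau$, including a basic slide if there is one. Let $U_t(\tau)$ and $D_t(\tau)$ be the total amounts by which they can move up and down from the LP solution. Using slides in order of slope, one changes the output of period $t$ by $s$ at reduced cost

$$
\phi_t(s)=\begin{cases}\int_0^\infty(s-U_t(\tau))^+\,d\tau,&s\ge0,\\[2pt] \int_0^\infty(-s-D_t(\tau))^+\,d\tau,&s<0.\end{cases}
$$

For an integer $N\ge1$, let $\Pi_t(N)$ be the least $\tau$ at which the nonbasic slides alone provide $N$ units of movement in each direction. Put

$$\Pi_t=\Pi_t(1),\qquad \Theta_t=\max\Big\{1,\ \sup_N\frac{\Pi_t(N)}N\Big\},\qquad \Theta(S)=\sum_{t\in S}\Theta_t .$$

Then

$$\phi_t(s)\le N\Theta_t|s|\qquad\text{for }|s|\le N.\tag{6}$$

For the rest of this section, assume that the coupling has succeeded and that

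$$3T\max_t\Theta_t\le A\le n\min_t\lambda_t.\tag{7}$$

In particular, all slides needed for a movement of size at most $T$ are present in the instance.

Let $I$ be the set of basic jumps, and let $N_t$ count those with $t\in S$. Let $B_t$ count the nonbasic jumps with $t\in S$ and slope at most $\Pi_t$. A jump $i\in I$ is *isolated* if $N_t=1$ and $B_t=0$ for all $t\in S_i$. Define

$$
G_i=\min\Big\{\sum_{t\in S_i}\phi_t(f_iw_{it}),\ \sum_{t\in S_i}\phi_t\big((f_i-1)w_{it}\big)\Big\},\qquad C=\sum_{i\text{ isolated}}G_i .
$$

**Proposition 4** $\ n(z_{LP}-z_{cut})\ge C$.

*Proof* Take an LP solution that satisfies the cuts, with objective value $z$. For each column $j$ of the instance's tableau, let $x_j$ be the weight on its second vertex. Let $e$ be the total weight on vertices with $r>A$, plus the total slack of the rows. LP duality and (7) give

$$n(z_{LP}-z)\ge\sum_jr_jx_j+Ae.\tag{8}$$

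Move all weight on vertices with $r>A$ to the vertices $u_g$. A vertex contributes a number in $[0,1]$ to a row or to a cut. The new point therefore satisfies each cut, and each row as an equation, up to an error of at most $e$.

Define

$$X_t^\pm(\tau)=\sum_{j:\ \text{slope}>\tau}(\pm w_{jt})^+x_j,\qquad\text{so that}\qquad\sum_t\int_0^\infty(X_t^++X_t^-)\,d\tau\le\sum_jr_jx_j.\tag{9}$$

Fix an isolated $i$ and a period $t\in S_i$ with $w=w_{it}>0$, and write $f=f_i$. Fix $\tau\in(0,\Pi_t)$ different from every slope. By isolation, the only columns of slope at most $\tau$ that affect period $t$ are $i$ and the slides of that period.

*Case 1: the threshold $\pi=\lambda_t+\tau/n$.* The seed puts these slides at their lower ends, and leaves all remaining units $g\ne i$ at their LP outputs. Thus $\Gamma=(1-f)w-D_t(\tau)<w$. If $\Gamma>0$, the cut was added, and it gives $\Gamma(1-x_i)+X_t^-\ge\Gamma-e$. Whatever the sign of $\Gamma$,

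$$X_t^-(\tau)\ge x_i\big((1-f)w-D_t(\tau)\big)^+-e .$$

*Case 2: the threshold $\pi=\lambda_t-\tau/n$.* The seed puts these slides at their upper ends, so $\Gamma=(1-f)w+U_t(\tau)>0$. Suppose that $\Gamma<w$, and let $F$ be the total shortfall of these slides from their upper ends. The cut and the row give, respectively,

$$F+X_t^-\ge\Gamma x_i-e,\qquad X_t^+\ge w(1-x_i)+F+X_t^--\Gamma-e .$$

Hence $X_t^+\ge(w-\Gamma)(1-x_i)-2e$. Whether or not $\Gamma<w$,

$$X_t^+(\tau)\ge(1-x_i)\big(fw-U_t(\tau)\big)^+-2e .$$

Both positive parts vanish for $\tau\ge\Pi_t$. Integration therefore yields

$$\int_0^{\Pi_t}(X_t^++X_t^-)\,d\tau\ge(1-x_i)\,\phi_t(fw)+x_i\,\phi_t((f-1)w)-3e\Pi_t .$$

This inequality is invariant under $(x_i,f,w)\mapsto(1-x_i,1-f,-w)$, so it also holds for $w<0$. It is trivial for $w=0$.

Isolated jumps have disjoint sets $S_i$. Summing and using (9), we get $\sum_jr_jx_j\ge C-3e\sum_t\Pi_t\ge C-Ae$. The claim follows from (8). □

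### 3.3 Upper bounds for the gap and for branching

Put

$$W_t=\sum_{i\in I:\ t\in S_i}\Theta(S_i),\qquad R=2\sum_t(N_t-1+B_t)W_t,\qquad V=\sum_t\Theta_t^2N_t^2W_t .$$

**Proposition 5**

1. *Problem (1) is feasible, and $n(z_{LP}-z_{MIP})\le C+R$.*
2. *The bound $z$ of any branching with $M$ leaves satisfies $n(z_{LP}-z)\le\sqrt{V\ln M/2}$.*
3. *The bound $z$ given by all inequalities valid for $d$ of the sets $X_t$ satisfies $n(z_{LP}-z)\le d^{1/4}V^{3/4}$.*

*Proof* Move the basic jumps to any $x\in[0,1]^I$, and restore the rows using slides. This gives an LP solution of reduced cost

$$\Phi(x)=\sum_t\phi_t\Big(\sum_{i\in I}(f_i-x_i)w_{it}\Big).$$

It is feasible for (1) if $x$ is binary. By (6) and two applications of the Cauchy–Schwarz inequality, using $|S_i|\le\Theta(S_i)$,

$$\Phi(x)\le\sum_{i\in I}|x_i-f_i|\sum_{t\in S_i}N_t\Theta_t\le\sqrt V\,\|x-f\|_2.\tag{10}$$

*Part 1.* Round each isolated jump in its cheaper direction, and round the others to 0. If $N_t'$ non-isolated basic jumps contain $t$, then $\Phi\le C+\sum_t\Theta_tN_t'^2$. We have $N_t'^2\le N_t(N_t-1)+N_t'$ and $\Theta_tN_t\le W_t$. Also,

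$$\sum_t\Theta_tN_t'=\sum_{i\text{ not isolated}}\Theta(S_i)\le\sum_t(N_t-1+B_t)W_t .$$

Together these give $\Phi\le C+R$.

*Part 2.* Let $Y\in\{0,1\}^I$ have independent coordinates with means $f_i$. Every outcome gives a feasible choice of schedules. Some leaf therefore contains this choice with probability at least $1/M$. Let $x$ be the mean of $Y$ conditional on that event. By convexity, the LP solution associated with $x$ belongs to the leaf.

Put $\zeta=4(x-f)$. Jensen's inequality and Hoeffding's lemma give

$$M^{-1}e^{\zeta\cdot(x-f)}\le\mathbb E\,e^{\zeta\cdot(Y-f)}\le e^{\|\zeta\|_2^2/8}.$$

Thus $\|x-f\|_2^2\le\frac12\ln M$, and (10) applies.

*Part 3.* Since $\sum_tN_t^2\le V$, at most $\sqrt{dV}$ basic jumps meet the chosen periods. Round these to 0 and leave the others at $f_i$. The resulting solution lies in $X_t$ for every chosen period, and (10) applies again. □

## 4 Probabilistic estimates

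In this section we show that $C$ is at least of order $T$, while $R$ and $V$ are at most of that order. We then prove Theorem 1. All estimates concern the ideal tableau and are uniform in $\lambda\in\Lambda$, which we fix.

### 4.1 Preliminaries

We use two facts about a Poisson process $\mathcal P$ of intensity $\mu$ [18, Theorems 20.4 and 18.7].

- *Harris inequality:* increasing square-integrable functions of $\mathcal P$ are nonnegatively correlated.
- *Poincaré inequality:* for square-integrable $F$, $\ \operatorname{Var}F(\mathcal P)\le\int\mathbb E\big(F(\mathcal P+\delta_j)-F(\mathcal P)\big)^2\mu(dj)$.

By (A3), for each fixed power $k$,

$$\int_{S\ni t}|S|^k\,d\nu^J\le L\varepsilon,\qquad\int|S|^k\,d\nu^J\le L\varepsilon T.\tag{11}$$

In each period and direction, the slopes of the nonbasic slides form a Poisson process with rate in $[1,\kappa/\eta]$. Each slide has length at least $\eta$. A Chernoff bound gives $\mathbb P(\Pi_t(N)>sN)\le2\cdot2^{\lceil N/\eta\rceil}e^{-sN/2}$. Summing over $N$, the independent variables $\Theta_t$ satisfy

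$$\mathbb P(\Theta_t>s)\le Le^{-s/2}.\tag{12}$$

The basic slides belong to distinct periods. Let $Q$ be the set of periods without one, so that $|Q|=|I|$. Integrate the slides out of (5). With respect to $(\nu^J/2)^{\otimes|I|}/|I|!$, the pair $(I,Q)$ then has density proportional to

$$\det\big((w_{it})_{t\in Q,\,i\in I}\big)^2\Big/\prod_{t\in Q}h_t.\tag{13}$$

Define $\langle w,w'\rangle=\sum_tw_tw_t'/h_t$ and $d\mu=\frac12\langle w,w\rangle\,d\nu^J$. Note that $d\mu\le|S|\,d\nu^J$. For a set $E$ of jumps, let $P_0(E)=\mathbb P(I\cap E=\emptyset)$.

**Lemma 1** *The process $I$ is stochastically dominated by a Poisson process of intensity $\mu$. Moreover,*

$$P_0(E)\ge e^{-\mu(E)},\qquad P_0(E\cup E')\le P_0(E)P_0(E')+\mu(E\cap E').$$

*Proof* Summing (13) over $Q$ gives the Gram determinant $\det(\langle w_i,w_j\rangle)$. The density of $I$ relative to the Poisson process is thus proportional to the Gram determinant of the normalized vectors. This determinant cannot increase when a vector is added. The Harris inequality gives the domination, and hence the first bound.

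Let $H_E=\frac12\int_Eww^\top d\nu$. By Cauchy–Binet, $P_0(E)=\det(H-H_E)/\det H$. For positive definite $Z$, the ratio

$$\frac{\det(Z+H_E)}{\det Z}=\det\big(\mathrm{Id}+H_E^{1/2}Z^{-1}H_E^{1/2}\big)$$

is nonincreasing in $Z$. Hence $P_0(E\cup E')\le P_0(E)P_0(E'\setminus E)$. Finally, domination gives $P_0(E'\setminus E)\le P_0(E')+\mu(E\cap E')$. □

### 4.2 The gain from the cuts

**Proposition 6** $\ \mathbb EC\ge\varepsilon Te^{-L\varepsilon}/L$ *and* $\operatorname{Var}C=O(T)$.

*Proof* A *decorated jump* consists of a jump $(w,S)$, a value $f$, and all slides of the periods in $S$. It determines a gain $G\le\Theta(S)$.

Define a measure $\mathcal M$ on decorated jumps as follows. Choose the jump and a period $t\in S$ with weight $w_t^2/(2h_t)\,d\nu^J$, and choose $f$ uniformly. Give each period of $S$ its Poisson process of nonbasic slides. Give each $s\in S\setminus\{t\}$ a basic slide, with law $w_s^2/(2h_s)\,d\nu$ and a uniform value. The jump marginal of $\mathcal M$ is $\mu$.

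For a decorated jump, let $E$ be the set of jumps that meet $S$. Let $\mathcal N$ be the set of nonbasic jumps that would be counted by some $B_t$ with $t\in S$, and let $|\mathcal N|$ be its intensity. Since $\|w\|_1\le|S|$ for every jump, (11) gives $|\mathcal N|\le L\varepsilon\Theta(S)$.

Suppose that the set $S$ of a basic jump is disjoint from those of the other basic jumps. Then (13) is nonzero only if $Q\cap S$ is a single period $t$, and in that case it splits off the factor $w_t^2/h_t$. Applying this once and twice, we obtain

$$
\begin{aligned}
\mathbb EC&=\int G\,P_0(E)\,e^{-|\mathcal N|}\,d\mathcal M,\\
\mathbb EC^2&\le\int G^2d\mathcal M+\iint_{S\cap S'=\emptyset}GG'\,P_0(E\cup E')\,e^{-|\mathcal N\cup\mathcal N'|}\,d\mathcal M\,d\mathcal M' .
\end{aligned}
$$

For the mean, keep only jumps with $|S|\le\kappa$ whose chosen period $t$ has $|w_t|\ge\eta$. By (A3), they have mass at least $\varepsilon T\eta^2/(2\kappa^2)$. For a suitable $L$, the following conditions hold together with conditional probability at least $1/4$:

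- $f\in[\frac14,\frac34]$;
- no slide of period $t$ has slope below $1/L$;
- $\Theta(S)\le L$.

Under these conditions, $G\ge\eta/(4L)$ and $P_0(E)e^{-|\mathcal N|}\ge e^{-L\varepsilon}$. This proves the first claim.

For the variance, put $\chi_{tt'}=\int_{S\supseteq\{t,t'\}}|S|\,d\nu^J$. Lemma 1 gives

$$
P_0(E\cup E')e^{-|\mathcal N\cup\mathcal N'|}-P_0(E)P_0(E')e^{-|\mathcal N|-|\mathcal N'|}\le\mu(E\cap E')+|\mathcal N\cap\mathcal N'|\le2\!\!\sum_{t\in S,\,t'\in S'}\!\!\Theta_t\chi_{tt'} .
$$

By (11) and (12), $\int G^2d\mathcal M=O(T)$ and $\int_{S\ni t}G\,\Theta_t\,d\mathcal M=O(1)$. Therefore

$$\operatorname{Var}C\le O(T)+O\Big(\sum_{t,t'}\chi_{tt'}\Big)=O(T)+O\Big(\int|S|^3d\nu^J\Big)=O(T).\qquad\square$$

### 4.3 The remaining terms

**Proposition 7** *We have $\mathbb ER=O(T)$. With probability $1-O(1/T)$, $R\le L\varepsilon^2T$ and $V=O(T)$.*

*Proof* Both $R$ and $V$ increase with $I$ and do not depend on the basic slides. Also, $I$ is independent of the nonbasic columns. By Lemma 1, we may therefore take $I$ to be a Poisson process of intensity $\mu$.

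Let $\mathcal F$ be generated by the nonbasic slides. Put $\mu_{ts}=\mu\{S\supseteq\{t,s\}\}$. This matrix is symmetric, with row sums at most $L\varepsilon$. Given $\mathcal F$, the variables $N_t$ and $B_t$ are Poisson, with means at most $L\varepsilon$ and $L\varepsilon\Theta_t$. Hence

$$
\mathbb E[R\mid\mathcal F]\le L\varepsilon\sum_{t,s}\mu_{ts}\Theta_t\Theta_s\le L\varepsilon^2\sum_t\Theta_t^2,
$$

$$
\mathbb E[V\mid\mathcal F]=O\Big(\sum_{t,s}\mu_{ts}\Theta_t^2\Theta_s\Big)=O\Big(\sum_t\Theta_t^3\Big).
$$

By (12) and Chebyshev's inequality, $\sum_t\Theta_t^3\le LT$ both in expectation and with probability $1-O(1/T)$.

It remains to bound the conditional variances. Each of $R$ and $V$ is a sum over $t$ of a fixed polynomial in $\Theta_t,N_t,B_t,W_t$. By (11) and (12), every fixed moment of these variables is $O(1)$.

Adding a jump with set $S$ changes only the terms with $t\in S$. It increases $N_t$ or $B_t$ by at most 1, and $W_t$ by at most $\Theta(S)$. A nonbasic jump has no effect unless $r\le|S|\Theta(S)$. The Poincaré and Hölder inequalities now give, for an absolute constant $k$,

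$$\mathbb E\operatorname{Var}(R\mid\mathcal F)+\mathbb E\operatorname{Var}(V\mid\mathcal F)=O\Big(\int|S|^kd\nu^J\Big)=O(T).$$

Thus each of $R$ and $V$ exceeds its conditional mean by $\varepsilon^2T$ with probability $O(1/T)$. □

### 4.4 Proof of Theorem 1

Fix $\delta\in(0,1)$. By (12), we can choose $A_0$ so that $3T\max_t\Theta_t\le A_0T^2$ with probability at least $1-\delta/T$. Choose $n_0\ge\beta A_0$ as in Proposition 3. Then the coupling succeeds and (7) holds with probability at least $1-2\delta/T$.

On this event, Propositions 4 and 5 give

$$C\le n(z_{LP}-z_{cut})\le n(z_{LP}-z_{MIP})\le C+R.\tag{14}$$

By Propositions 6 and 7, with probability $1-O(1/T)$ we also have

$$C\ge\varepsilon Te^{-L\varepsilon}/L,\qquad R\le L\varepsilon^2T,\qquad V=O(T).$$

The gap is then positive, and

$$CG(z_{cut})\ge\frac1{1+R/C}\ge\frac1{1+L^2\varepsilon e^{L\varepsilon}}\ge e^{-(L+L^2)\varepsilon}.$$

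This is part 1. Parts 2 and 3 follow by dividing the bounds of Proposition 5 by $C=\Omega(T)$.

For the last assertion, Proposition 6 and the Paley–Zygmund inequality give $\mathbb P(C\ge\mathbb EC/2)\ge c$, for a constant $c>0$ and all $T\geq1$. By Markov's inequality, $R\le4\,\mathbb ER/c$ except with probability $c/4$. Take $\delta=c/8$. With probability at least $c/2$, (14) then holds with $C>0$ and $R/C=O(1)$. □

## 5 Final comments

Under (A1)–(A3) and for $n\ge n_0T^8$, the fraction of the gap closed by lifted GFC inequalities stays bounded away from zero as the fleet and the horizon grow. The gains of cuts in different periods add up, whereas branching must multiply its number of leaves to collect them. The proof also supplies a rule for choosing several seeds: use one for each relevant threshold in the merit order.

The result has limits. The constants are crude, and the theorem does not predict the percentages observed in [1]. The condition on $n$ is far from practical sizes. The model links periods through schedules only, and its objective coefficients are perturbed independently in each period. Some questions remain:

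- Does Theorem 1 hold once $n$ exceeds a constant independent of $T$?
- Does it extend to ramping limits and transmission constraints?
- What is the true dependence of the closed fraction on $\varepsilon$ when $\varepsilon$ is large?

## Appendix: Extended proofs

### Near ties of one unit

**Lemma 2** *Assume (A1), and let $\lambda\in\Lambda$ and $s>0$.*

1. *The total mass of $\nu$ is $O(T)$. The $\nu$-mass of ties with a third vertex whose value is within $s$ of the best is $O(T^2s)$. The probability that a unit has three vertices within $s$ of the best value is $O(T^2s^2)$.*
2. *Let $\rho$ be the difference between the two best values. On $\{\rho\le s\}$, the joint law of $\rho$ and the corresponding column differs from $d\rho\,d\nu$ by $O(T^2s^2)$ in total variation.*
3. *The map $\bar p$ is differentiable at $\lambda$, with derivative $-H$.*

*Proof* There are at most $2KT$ coordinates, so (2) has mass $O(T)$.

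Consider any fixed class of vertices. If its two best values differ by at most $s$, then some coefficient is within $s$ of a threshold determined by the other data. This has probability $O(Ts)$.

Let $g_\alpha$ be the smaller of these two-best differences in the classes $\{v:v_\alpha=0\}$ and $\{v:v_\alpha=1\}$. It does not depend on $c_\alpha$. Hence

$$\mathbb P(g_\alpha\le s)=O(Ts),\qquad\mathbb P\big(g_\alpha\le s,\ |c_\alpha-\theta_\alpha|\le s\big)=O(Ts^2).$$

If the two best vertices overall differ at $\alpha$, they are $u^\alpha$ and $v^\alpha$. A third vertex within $s$ then forces $g_\alpha\le s$. Summing over $\alpha$ proves part 1.

Conversely, if $|c_\alpha-\theta_\alpha|\le s<g_\alpha$, then $u^\alpha$ and $v^\alpha$ are the two best vertices, and $\rho=|c_\alpha-\theta_\alpha|$. Replacing $\varrho_\alpha(\theta_\alpha\pm\rho)$ by $\varrho_\alpha(\theta_\alpha)$ costs $O(s^2)$ for each $\alpha$. This proves part 2. It also shows that the measure induced on columns does not depend on the order of the $x$-coordinates.

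Now change $\lambda$ by $\zeta$, with $T$ fixed. Outside an event of probability $O(T^2\|\zeta\|_1^2)$, only the two best vertices matter. They change places when $\rho<-\zeta\cdot w$. By part 2 and the symmetry of $\nu$,

$$\bar p(\lambda+\zeta)-\bar p(\lambda)=\int w\,(-\zeta\cdot w)^+d\nu+o(\|\zeta\|)=-H\zeta+o(\|\zeta\|).\qquad\square$$

Under (A3), $H\succeq\operatorname{diag}(h_t)\succeq\mathrm{Id}$. Thus $-\bar p$ is strongly monotone on the convex set $\Lambda$, and $\bar p$ is injective there. Strong monotonicity also shows that the image of a ball in $\Lambda$ contains a ball of the same radius. Cubes satisfying (A2) therefore exist in the setting of Proposition 2, once $\beta$ is a large enough constant.

### Proof of Proposition 3

A regular instance has a unique tableau, up to the order and orientation of its basic columns. We choose these uniformly at random.

Suppose that the basic units are $1,\dots,T$. Fix their physical data and ordered pairs $(u_i,v_i)$. For each of these units, fix all coefficients except the one at the first coordinate where $u_i$ and $v_i$ differ. The $T$ tie equations map $\lambda$ affinely to the $T$ free coefficients, with Jacobian $\Delta=|\det(w_1,\dots,w_T)|$.

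The other units are independent of the $\lambda$ so determined, and almost surely have unique best vertices. Given all units, (4) maps $f$ to $b$, again with Jacobian $\Delta$. Let $P$ be the law of one unit. Summing over the pairs and using (2), the law on the event of regularity is

$$\binom nT\frac{\Delta^2}{(2n)^T\operatorname{vol}\mathcal Q}\ \mathbf 1_{\mathcal E}\ d\lambda\ d\nu_\lambda^{\otimes T}\,df\,dP^{\otimes(n-T)}.\tag{15}$$

Here $\mathcal E$ is the event that no unit has three vertices with $r\le A$, and that the vector $b$ given by (4) lies in $n\mathcal Q$.

In (15), replace $\binom nTn^{-T}$ by $1/T!$, and replace $\mathbf 1_{\mathcal E}$ by $\mathbf 1\{\bar p(\lambda)\in\mathcal Q\}$. Call the result $\mathbb P'$. By Cauchy–Binet, its $\lambda$-marginal has density $\det H/\operatorname{vol}\mathcal Q$ on $\Lambda\cap\bar p^{-1}(\mathcal Q)$. By Lemma 2 and a change of variables, $\mathbb P'$ is a probability measure. Under it, $\lambda$ and the basis have their ideal law.

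The measure (15) is at least $(1-T^2/n)\mathbf 1_{\mathcal E}\,\mathbb P'$. It remains to bound four errors under $\mathbb P'$.

*The right-hand side.* Each coordinate of $b/n-\bar p(\lambda)$ has mean square at most $1/n+T^2/n^2\le2/n$. The point $\bar p(\lambda)$ lies within $\rho$ of the boundary of $\mathcal Q$ with probability at most $2\beta T^2\rho$. With $\rho=\delta/(4\beta T^3)$, Chebyshev's inequality gives

$$\mathbb P'(b\notin n\mathcal Q)\le\frac{\delta}{2T}+O\Big(\frac{T^7}{\delta^2n}\Big).$$

*Third vertices of nonbasic units.* By Lemma 2 with $s=A/n$, these occur with probability $O(T^2A^2/n)$.

*Third vertices of basic units.* Under (5), the expected number of basic ties in a set $E$ is $\operatorname{tr}(H^{-1}H_E)\le T\nu(E)$. This follows by differentiating the Cauchy–Binet formula for $\det(H+sH_E)$ at $s=0$. By Lemma 2, the error is $O(T^3A/n)$.

*The nonbasic columns.* Given $\lambda$, each of the other $n-T$ units independently contributes a column with probability $O(TA/n)$. Apply part 2 of Lemma 2, and compare each Bernoulli count with a Poisson count. The resulting process is within $O(T^2A^2/n)$ in total variation of the Poisson process of intensity $dr\,d\nu$ on $r\le A$.

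For $A=A_0T^2$ and $n\ge n_0T^8$ with $n_0$ large, the errors sum to at most $\delta/T$. A maximal coupling completes the proof. □

### Proof of Proposition 2

Assumption (A1) is immediate. In this proof, constants do not depend on $T$, $\omega$ or $\lambda\in\Lambda$.

A unit with a single schedule has no jumps, and its contribution to $h_t$ lies between two positive constants. Now consider a thermal unit, and condition on its physical data. State $k$ in period $s$ contributes

$$\psi_{sk}=c^x_{sk}-\lambda_sa_{sk}+(c^y_{sk}-\lambda_sm_{sk})^+$$

to the value of a schedule. These variables are independent. Each lies in any prescribed fixed interval of positive length with probability bounded below.

We use the following *switch-off*. Take an interval that has at least $\ell$ periods or reaches an end of the horizon. Turn the unit off there, and delete any remaining piece of a run that is shorter than $\ell^+$. The new schedule is feasible, differs only within distance $\ell$ of the interval, and has at most one more start-up.

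*Upper bounds.* Formula (2) bounds $h_t$ by a constant. To bound the jumps containing $t$, put the coordinates $x_{t1},\dots,x_{tK}$ first, and let $\alpha$ be one of them. At $c_\alpha=\theta_\alpha$, almost surely the only best vertices are $u^\alpha$ and $v^\alpha$.

Call a block of $3\ell$ consecutive periods not containing $t$ a *barrier* if all its $\psi_{sk}$ are below $-\bar q$. By the switch-off, every best schedule is off in the middle third of a barrier. If the two best schedules differed on both sides of that middle third, splicing them there would give a third best schedule.

Hence $S$ does not extend beyond the nearest barrier on either side of $t$. Disjoint blocks are barriers independently, with probability bounded below. So $|S|$ has a geometric tail, and (2) bounds $\int_{S\ni t}e^{|S|/\kappa}d\nu^J$ by a constant when $\kappa$ is large.

*Lower bounds.* Let $J\ni t$ be an interval of $\ell^+$ periods. Impose three conditions:

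- $|\psi_{s1}|\le1/\ell$ for $s\in J\setminus\{t\}$;
- $|\psi_{t1}|\le\bar q+2$;
- $\psi_{sk}<-2\bar q-4$ for all other pairs $(s,k)$ with $s$ within distance $2\ell$ of $J$.

Let $J^+$ be $J$ enlarged by $\ell$ periods on each side, within the horizon. Suppose that a schedule is on somewhere in $J^+\setminus J$. The switch-off on $J^+$ then gains more than $2\bar q+4$. It loses at most $\bar q+3$ on $J$ and at most $\bar q$ in start-up costs.

Every best schedule is therefore off on $J^+\setminus J$. On $J$ it is either off throughout or in state 1 throughout, according to the sign of $\sum_{s\in J}\psi_{s1}-q$.

First set $c^y_{t1}=\lambda_tm_{t1}$ and require also $\psi_{t1}>\bar q+1$. With probability bounded below, the unit is then in state 1 in period $t$, and it ties along that segment. By (2), $h_t$ is bounded below.

Next put $\alpha=x_{t1}$ first, and restrict $c^y_{t1}$ to a fixed bounded interval. The two options on $J$ tie at a value $\psi_{t1}\in[-1,\bar q+1]$. The density $\varrho_\alpha(\theta_\alpha)$ is bounded below there. This tie has $S=J$ and $\|w\|_\infty\ge\eta$. Let $J$ start at each of $t=1,\dots,T-\ell+1$. These give disjoint sets of jumps, and their total mass is at least a constant multiple of $T$.

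Finally, mix the two kinds of units and rescale the objective so that $h_t\ge1$. Both bounds on $\nu^J$ are proportional to $\omega$. Thus (A3) holds with $\varepsilon$ a constant multiple of $\omega$ and $\kappa$ a large constant. □

## References

1. Angulo, A., Espinoza, D., Palma, R.: Sequence independent lifting for mixed knapsack problems with GUB constraints. Math. Program. **154**, 55–80 (2015)
2. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1** (1976)
3. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization. Math. Program. **198** (2023)
4. Basu, A., Cornuéjols, G., Molinaro, M.: A probabilistic analysis of the strength of the split and triangle closures. In: IPCO (2011)
5. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35** (2006)
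6. Borst, S., Dadush, D., Mikulincer, D.: Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863
7. Carnes, T., Shmoys, D.B.: Primal-dual schema for capacitated covering problems. Math. Program. **153** (2015)
8. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Computational Complexity Conference (2020)
9. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192
10. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. **198** (2023)
11. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383
12. Dey, S.S., Shah, P.: Lower bound on size of branch-and-bound trees for solving lot-sizing problem. Oper. Res. Lett. **50** (2022)
13. Dey, S.S., Xu, J.: Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003
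14. Dyer, M.E., Frieze, A.M.: Probabilistic analysis of the multidimensional knapsack problem. Math. Oper. Res. **14** (1989)
15. Gu, Z., Nemhauser, G., Savelsbergh, M.: Lifted flow cover inequalities for mixed 0–1 integer programs. Math. Program. **85** (1999)
16. Hübner, T.: Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization. arXiv:2503.02464
17. Knight, K.: Asymptotics of the regression quantile basic solution under misspecification. Appl. Math. **53**, 223–234 (2008)
18. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
19. Magnanti, T.L., Mirchandani, P., Vachani, R.: The convex hull of two core capacitated network design problems. Math. Program. **60** (1993)
20. Van Roy, T.J., Wolsey, L.A.: Valid inequalities for mixed 0–1 programs. Discrete Appl. Math. **14**, 199–213 (1986)
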